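\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\etamin}{\underline{\eta}}

\title{Semiparametric Contextual Bandits at the Fisher Information Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
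In a semiparametric contextual bandit, the reward is a linear function of $d$ action features plus an action-independent disturbance controlled by an adaptive adversary. Krishnamurthy, Wu and Syrgkanis proved a regret bound of $O(d\sqrt T\log T)$ for bounded disturbances. We determine the minimax regret of their model, including the leading constant. For every $d\ge2$ it is $(2/\pi+o(1))(d-1)\sqrt{T\log T}$, twice its value without confounding. More generally, let the adversary choose the law of each disturbance from a convex, weakly compact class $\cP$, which need not have any finite moment. The constant $2/\pi$ then becomes $I(\cP)^{-1/2}$, where $I(\cP)$ is the least Fisher information in the class. One algorithm, which is told nothing about $\cP$, attains this limit for all classes. It learns a nonlinear orthogonal score online, and its running time is exponential in $d$.
\end{abstract}

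\section{Introduction}

In personalization and mobile health, much of the variation in an outcome has nothing to do with the decision being made. A user's mood or schedule shifts the response to every action, and may itself depend on earlier interactions. Semiparametric contextual bandits \cite{greenewald,kws} model this by adding an arbitrary action-independent confounder to a linear reward.

Krishnamurthy, Wu and Syrgkanis \cite{kws} showed that learning remains possible when an adaptive adversary chooses both the features and a bounded confounder. With probability $1-\delta$, their algorithm \textsc{bose} has regret $O(d\sqrt T\log(T/\delta))$ over $T$ rounds in dimension $d$. This is the rate of ordinary linear bandits up to logarithms, although their experiments show a visible cost when no confounder is present.

Guarantees of this kind measure the confounder by its magnitude, as is natural for least squares. Magnitude can be a poor guide to difficulty. A confounder that jumps between two distant values has a large variance, yet it is easy to recognize and subtract. We therefore ask:
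\begin{quote}
\emph{Which property of the confounding determines the optimal regret, and can a learner attain that regret without knowing what kind of confounding it faces?}
\end{quote}

We answer both parts for long horizons. Suppose that in each round the adversary chooses the law of the disturbance, meaning confounder plus noise, from a convex, weakly compact class $\cP$. Let $I(\cP)$ be the least Fisher information for location in $\cP$. For every $d\ge2$, the minimax regret is
\[
(1+o(1))\,(d-1)\sqrt{\frac{T\log T}{I(\cP)}}\qquad\text{as }T\to\infty,
\]
provided $I(\cP)<\infty$. Under the assumptions of \cite{kws} we have $I(\cP)=\pi^2/4$, so their theorem is sharpened by a factor $\sqrt{\log T}$ and given its optimal constant. Our algorithm receives only $d$ and $T$. In particular, the algorithm that is minimax against adversarial confounding is also minimax, to first order, when there is no confounding. These results appear in Section~\ref{sec:results}.

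The method rests on the fact that centering the features makes an estimating equation unbiased for \emph{every} transformation $\psi$ of the residual. We insert such an equation into an optimistic exponential weights scheme. To second order, the progress of the scheme in a round is proportional to the observable quantity $2\psi'-\psi^2$, evaluated at the residual. The largest possible expectation of this quantity is the Fisher information. The learner can therefore improve $\psi$ by online learning, and a poor choice never biases the equation.

Our result is statistical. Unlike \textsc{bose}, our algorithm enumerates a grid of $T^{O(d)}$ parameters, and our analysis requires a very long horizon before the lower-order terms are negligible.

\section{Preliminaries}
\label{sec:prelim}

A parameter $\theta\in\R^d$ is fixed before play, and $\cA$ is a finite action set of arbitrary size. In round $t\le T$ the learner sees a context $x_t=\{z_{t,a}\}_{a\in\cA}\subset\R^d$, selects $a_t\in\cA$, and observes
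\[
r_t=\ip{\theta}{z_{t,a_t}}+\nu_t .
\]
We call $\nu_t$ the \emph{disturbance}. With $a_t^\star\in\arg\max_a\ip\theta{z_{t,a}}$, the regret is
$\Reg(T)=\sum_{t=1}^T\ip{\theta}{z_{t,a_t^\star}-z_{t,a_t}}$.

\begin{assumption}[Environment]
\label{as:env}
At the start of round $t$, an adversary who knows $\theta$ and the past chooses $x_t$ and a law $P_t\in\cP$. Let $\cF_t$ be generated by the past and these choices. Given $\cF_t$, the disturbance $\nu_t$ has law $P_t$ and is independent of $a_t$.
\end{assumption}

\begin{assumption}[Regularity]
\label{as:reg}
The vectors $\theta$ and $z_{t,a}$ have Euclidean norm at most one. The class $\cP$ is a nonempty, convex, weakly compact set of probability laws on $\R$.
\end{assumption}

Convexity reflects the adversary's ability to randomize. Weak compactness means that $\cP$ is weakly closed and that $\sup_{P\in\cP}P(|\nu|>u)\to0$ as $u\to\infty$, at any rate. In \cite{kws}, the disturbance is $\nu_t=f_t(x_t)+\xi_t$, with a confounder $|f_t|\le1$ and conditionally centered noise $|\xi_t|\le1$, both generated before the action. That model satisfies our assumptions with $\cP$ the class of all laws on $[-2,2]$.

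The Fisher information of a law $P$ is $I(P)=\int (g')^2/g$ if $P$ has an absolutely continuous density $g$, and $I(P)=\infty$ otherwise. Define
\[
I(\cP)=\min_{P\in\cP}I(P),\qquad \sigma(\cP)=I(\cP)^{-1/2}\in[0,\infty).
\]
Appendix~\ref{app:fisher} shows that the minimum exists and verifies the following values.
\begin{center}
\begin{tabular}{ll}
\toprule
Class $\cP$ & $\sigma(\cP)$\\
\midrule
All laws on $[-b,b]$ & $b/\pi$\\
The single law $N(0,b^2)$ & $b$\\
All laws with second moment at most $b^2$ & $b$\\
The standard Cauchy law & $\sqrt2$\\
$N(0,b^2)$ noise plus a confounder in a fixed set of $m$ points & at most $\sqrt{\pi/2}\,mb$\\
\bottomrule
\end{tabular}
\end{center}
Throughout, logarithms are natural, $k=d-1$, $\ell=\log T$, and $\|x\|_M^2=x^\top Mx$. For a differentiable function $\psi$ we write
\[
J_\psi=2\psi'-\psi^2 .
\]

\paragraph{Related work.}
Greenewald et al.\ \cite{greenewald} introduced action centering for bandits with an arbitrary baseline. The closest work to ours is \cite{kws}, whose model and elimination rule we adopt. Kim and Paik \cite{kimpaik} analyzed a Thompson sampling method with regret $\tilde O(d^{3/2}\sqrt T)$. Kirschner and Krause \cite{kirschner} obtained $\tilde O(d\sqrt T)$ through randomized pairwise comparisons, which we also use. For $K$ actions with fixed features, Kim, Kim and Oh \cite{kko} obtained $\tilde O(\sqrt{dT\log K})$. Jin \cite{jin} showed that this rate is unattainable with adaptive features, even for Gaussian linear bandits. These works do not identify leading constants.

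For linear bandits with large, changing action sets, the order $d\sqrt{T\log T}$ is known. Li, Wang and Zhou \cite{lwz} proved the lower bound. Dong and Van Roy \cite{dong} proved a Bayesian upper bound, building on \cite{russo}, and Zhang \cite{zhang} proved a frequentist one with Feel-Good Thompson sampling; see \cite{lzg} for high-probability analyses of that method. Our exponential weights scheme takes its optimism term from \cite{zhang}.

On the statistical side, orthogonal estimating equations go back to \cite{robinson,robins}, and their validity for arbitrary functions of the residual is familiar from randomization inference \cite{rosenbaum}. Least Fisher information over a convex class is the basis of Huber's theory of robust location estimation \cite{huber64,huber81}. Stone \cite{stone} and Bickel \cite{bickel82} attained the information bound for an unknown i.i.d.\ error law. The criterion $J_\psi$ is that of score matching \cite{hyvarinen}, which Feng et al.\ \cite{feng} used to learn losses for offline regression. We establish a counterpart of this theory for regret, with features and disturbance laws that change adversarially.

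\section{Algorithm and Results}
\label{sec:results}

\subsection{A Lower Bound}

The following bound applies even to a learner who knows the law of the disturbance.

\begin{proposition}
\label{prop:lower}
Fix $d\ge2$ and a law $P$ with $I(P)<\infty$. For every algorithm there is an instance with i.i.d.\ disturbances of law $P$ on which
\[
\E\,\Reg(T)\ge(1-o(1))\,(d-1)\sqrt{T\log T/I(P)} .
\]
The $o(1)$ term does not depend on the algorithm.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. The adversary places the actions on a paraboloid centered at the current estimate. The learner then pays both for its estimation error and for each unit of information it acquires. The curvature is adjusted over time to balance the two costs.

\subsection{The Algorithm}

Algorithm 1 has two kinds of rounds. In \emph{coarse} rounds, it explores in order to eliminate clearly inferior actions. In \emph{fine} rounds, all surviving actions are within a small tolerance $\tau$ of optimal, and it chooses among them by exponential weights. Only fine rounds contribute to the leading term of the regret. The parameters are
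\[
\gamma=\ell^{-1/10},\qquad \beta=6\sqrt{d\ell^3},\qquad \tau=\frac{64\beta^2\ell}{\sqrt T},\qquad s=\frac1{\tau\sqrt T}.
\]

\paragraph{Candidates.}
Let $\cN$ be a $T^{-1/2}$-net of the unit ball of $\R^k$ with $|\cN|\le(3\sqrt T)^k$, and put
\[
\cR=\{0\}\cup\{\pm(1-s)^j: j=0,1,\dots,\lfloor\ell/s\rfloor\},\qquad
\Theta=\cR\times\cN,\qquad
H=k\log(3\sqrt T)+\frac{\log|\cR|}{\gamma}.
\]
A sparse grid suffices for the first coordinate because rescaling $\theta$ does not change the best action. Each candidate $w\in\Theta$ has a cumulative gain $S(w)\in\R\cup\{-\infty\}$ and is \emph{alive} if $S(w)>-\infty$. For a learning rate $\eta$, define
\[
F(c)=\frac1\eta\log\Big(\frac1{|\cN|}\sum_{w:\,w_1=c}e^{\eta S(w)}\Big),\qquad
\Phi_\eta(S)=\frac1{\gamma\eta}\log\Big(\frac1{|\cR|}\sum_{c\in\cR}e^{\gamma\eta F(c)}\Big).
\]
The distribution $p_t$ first draws $w_1=c$ with probability proportional to $e^{\gamma\eta F(c)}$, and then draws $w$ in that slice with probability proportional to $e^{\eta S(w)}$. Using separate rates on separate levels is a standard chaining device \cite{gaillard}.

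\paragraph{Action selection.}
Given the surviving actions $\cA_t$, let $a_t(w)$ maximize $\ip w{z_{t,a}}$ over $\cA_t$, with a fixed rule for ties. In a fine round the learner draws $w\sim p_t$ and plays $a_t=a_t(w)$. Set
\[
\mu_t=\E_{w\sim p_t}z_{t,a_t(w)},\qquad Z_t=z_{t,a_t}-\mu_t,\qquad
\Delta_t(w)=\ip w{z_{t,a_t(w)}-\mu_t}.
\]
Thus $\Delta_t(w)\ge0$ is the expected regret of the round according to $w$.

\paragraph{Parameter estimation.}
With $W\sim p_t$, split the deviation of an alive candidate from the mean into parts within and between slices:
\[
u_t(w)=w-\E[W\mid W_1=w_1],\qquad v_t(w)=\E[W\mid W_1=w_1]-\E W .
\]
Define
\[
\varphi_t(w)=\ip{u_t(w)+\gamma^{-1}v_t(w)}{Z_t},\qquad
\hat V_t=\E_{w\sim p_t}\big[\ip{u_t(w)}{Z_t}^2+\gamma^{-1}\ip{v_t(w)}{Z_t}^2\big].
\]
Given a function $\psi_t$, called the \emph{score}, the gain of $w$ is
\begin{equation}
\label{eq:gain}
G_t(w)=\Delta_t(w)+\frac1\eta\Big(\varphi_t(w)\,\psi_t\big(r_t-\ip w{Z_t}\big)+\gamma^2\varphi_t(w)^2\Big).
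\end{equation}
The term containing $\psi_t$ is the orthogonal estimating function. For the true parameter, the residual is $\ip\theta{\mu_t}+\nu_t$, which is independent of the centered vector $Z_t$. The last term is a variance bonus in the style of \cite{auer}.

\paragraph{Learning the score.}
Fix a sequence in $C_c^\infty(\R)$ that starts with the zero function and is dense for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Let $\cD$ consist of those of its first $T$ members for which $|\psi|,|\psi'|,|\psi''|\le1/\gamma$. The learner keeps a distribution $q$ over $\cD\times\Theta$ and uses
\begin{equation}
\label{eq:score}
\psi_t(y)=\E_{(\psi,w)\sim q}\,\psi\big(y-\ip w{\mu_t}\big).
\end{equation}
Here the candidate $w$ serves only to guess the offset $\ip\theta{\mu_t}$.

\begin{figure}[t]
\hrule\smallskip
\noindent\textbf{Algorithm 1.} Orthogonal score matching. Input: $d$ and $T$.
\smallskip\hrule\smallskip
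\noindent Initialize $S\equiv0$, $\eta=1$, $L=0$, and $q$ uniform. For $t=1,\dots,T$:
\begin{enumerate}
\item With sums over earlier coarse rounds $j$, compute
\[
\Gamma_t=\mathrm{Id}+\sum_j\omega_jX_jX_j^\top,\qquad
\hat\theta_t=\Gamma_t^{-1}\sum_j\omega_jX_jy_j,\qquad
\omega_t=\det(\Gamma_t)^{1/(2d)} .
\]
Write $|x|_t=\beta\sqrt{\omega_t}\,\|x\|_{\Gamma_t^{-1}}$. Observe the context and set
\[
\cA_t=\{a\in\cA:\ \ip{\hat\theta_t}{z_{t,a'}-z_{t,a}}\le|z_{t,a'}-z_{t,a}|_t\ \text{ for all }a'\in\cA\}.
\]
Let $a^+,a^-\in\cA_t$ maximize $|z_{t,a^+}-z_{t,a^-}|_t$, and put $X_t=(z_{t,a^+}-z_{t,a^-})/2$.
\item \emph{Coarse round, if $4|X_t|_t>\tau$.} Draw a uniform sign $\pm$, play $a^{\pm}$, and record $y_t=\pm\mathrm{clip}_{[-\ell,\ell]}(r_t)$.
\item \emph{Fine round, otherwise.}
\begin{enumerate}
\item Set $S(w)=-\infty$ whenever $\ip w{z_{t,a}-z_{t,a'}}>2\tau$ for some $a,a'\in\cA_t$. If no candidate is alive, halt and play arbitrarily from now on.
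\item Form $p_t$ and $\psi_t$, draw $w\sim p_t$, and play $a_t(w)$.
\item Compute $D_t=\eta\,[\Phi_\eta(S+G_t)-\Phi_\eta(S)]$. Update $S\gets S+G_t$ on alive candidates, and $L\gets L+D_t-H/T$.
\item Multiply each $q(\psi,w)$ by $\exp\big(\hat V_t\,J_\psi(r_t-\ip w{\mu_t})/\tau\big)$ and renormalize.
\item If $L>d$, start a new \emph{epoch}: set $\eta\gets\eta/(1+\gamma)$, $L\gets0$, and $q$ uniform. Keep $S$.
\end{enumerate}
\end{enumerate}
\hrule
\end{figure}

\subsection{The Main Result}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:env} and~\ref{as:reg} hold, with $d\ge2$, and let $\varepsilon>0$. There is $T_0=T_0(\cP,d,\varepsilon)$ such that for all $T\ge T_0$ and $\delta\in[1/T,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies
\[
\Reg(T)\le\big(\sigma(\cP)+\varepsilon\big)(d-1)\sqrt{T\log T}+\sqrt T\log(1/\delta).
\]
If the laws in $\cP$ have uniformly bounded support or uniformly sub-Gaussian tails, it suffices that $T\ge d^2\log^{12}T$ and $T\ge T_1(\cP,\varepsilon)$, where $T_1$ does not depend on $d$.
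\end{theorem}

Let $\mathfrak R_T(d,\cP)$ be the minimax expected regret, where the worst case is over finite action sets, parameters and adversaries, and the learner may know $\cP$.

\begin{corollary}
\label{cor:minimax}
For every $d\ge2$ and every class $\cP$ as in Assumption~\ref{as:reg},
\[
\lim_{T\to\infty}\frac{\mathfrak R_T(d,\cP)}{\sqrt{T\log T}}=(d-1)\,\sigma(\cP),
\]
and Algorithm 1 attains the limit. In the model of \cite{kws} the limit is $2(d-1)/\pi$. In the same model with $f_t\equiv0$ it is $(d-1)/\pi$.
\end{corollary}

\begin{proof}
Since $\Reg(T)\le2T$, integrating the tail bound of Theorem~\ref{thm:main} bounds the expected regret by its first term plus $\sqrt T+2$. If $\sigma(\cP)>0$, Proposition~\ref{prop:lower} applied to a law of least information gives the matching bound. Appendix~\ref{app:fisher} shows that the least informative laws on $[-2,2]$ and $[-1,1]$ can be realized in the two versions of the model of \cite{kws}.
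\end{proof}

\paragraph{Comparison with Krishnamurthy, Wu and Syrgkanis.}
Under their assumptions, Theorem~\ref{thm:main} replaces $O(d\sqrt T\log(T/\delta))$ by
\[
(2/\pi+o(1))(d-1)\sqrt{T\log T}+\sqrt T\log(1/\delta),
\]
uniformly over $2\le d\le\sqrt T/\log^6T$ and $\delta\ge1/T$. This range of $d$ covers, up to logarithms, the range in which their bound is nontrivial. Their result retains the advantages of efficient computation and of covering every $T$ and $\delta$.

\paragraph{Comparison with linear stochastic bandits.}
Under the bounds assumed in \cite{kws}, confounding doubles the asymptotic minimax regret. Under a bound on the conditional second moment of the whole disturbance, an adaptive adversary is asymptotically no worse than i.i.d.\ Gaussian noise with that second moment. In both cases, guarding against a confounder that turns out to be absent costs nothing to first order.

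\paragraph{Comparison with agnostic contextual bandits.}
As noted in \cite{kws}, exponential weights over linear policies, with a linear reward estimator, gives an inefficient method with regret $\tilde O(d\sqrt T)$. Like least squares, that estimator is linear in the reward, so its variance grows with the size of the disturbance. The quantity $\sigma(\cP)$ can be arbitrarily smaller. In the last row of the table in Section~\ref{sec:prelim}, the bound does not depend on the $m$ values of the confounder, which the learner does not know.

\section{Proof Sketch}
\label{sec:proof}

We deduce Theorem~\ref{thm:main} from five lemmas. Two are proved here and the others in Appendix~\ref{app:upper}.

Fix $I_1=(\sigma(\cP)+\varepsilon/2)^{-2}<I(\cP)$. We assume that
\begin{equation}
\label{eq:conditions}
d\le\frac{\sqrt T}{\ell^6},\qquad \rho:=\sup_{P\in\cP}P(|\nu|>\ell-1)\le\frac1{8\sqrt d},
\end{equation}
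and that $T$ exceeds a constant depending only on $\cP$ and $\varepsilon$. For fixed $d$, compactness gives \eqref{eq:conditions} for all large $T$. For sub-Gaussian tails, the second condition follows from the first once $T$ is large. Below, $o(1)$ terms are deterministic and uniform in $d$ subject to \eqref{eq:conditions}. We have $4/\sqrt T\le\tau=O(\ell^{-2})$, $s=o(1)$ and $\log|\cR|=O(\log(d\ell))$. Consequently,
\begin{equation}
\label{eq:scales}
H=(1+o(1))\frac{k\ell}2,\qquad
\etamin:=\frac1{(1+\gamma)^2}\sqrt{\frac{2I_1H}{(k+\gamma d)T}}=(1+o(1))\sqrt{\frac{I_1\ell}T}.
\end{equation}

The first lemma disposes of the coarse rounds and provides a candidate that represents $\theta$.

\begin{lemma}
\label{lem:coarse}
There are a deterministic $\theta^\circ\in\Theta$ with $\|\theta^\circ-\theta\|\le s+2/\sqrt T$ and an event $\cE$ of probability at least $1-T^{-2}$ on which the following hold. The optimal action always belongs to $\cA_t$, the coarse rounds have total regret at most $d\sqrt T$, and $\theta^\circ$ stays alive. In every fine round, for all $a,a'\in\cA_t$,
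\begin{equation}
\label{eq:local}
|\ip\theta{z_{t,a}-z_{t,a'}}|\le\tau,\qquad |\ip{\theta^\circ-\theta}{z_{t,a}-z_{t,a'}}|\le4/\sqrt T .
\end{equation}
\end{lemma}

In a fine round, let $\eta_t$ be the rate in use, $R_t=\E_{w\sim p_t}\Delta_t(w)$, and $V_t=\E[\hat V_t\mid\cF_t]$. The next lemma applies the argument of \cite{russo} on each of the two levels.

\begin{lemma}
\label{lem:selection}
In every fine round, $R_t\le\sqrt{(k+\gamma d)V_t}$.
\end{lemma}
\begin{proof}
For random vectors $U,Z\in\R^m$ with $\Sigma=\E ZZ^\top$, Cauchy--Schwarz gives
\[
\E\ip UZ\le\sqrt{\E\|U\|_\Sigma^2\;\E\|Z\|^2_{\Sigma^\dagger}}\le\sqrt{m\,\E\|U\|_\Sigma^2}.
\]
Take $w\sim p_t$ and $Z=z_{t,a_t(w)}-\mu_t$. Since $\E Z=0$, we have $R_t=\E\ip{u_t(w)}Z+\E\ip{v_t(w)}Z$. The first coordinate of $u_t(w)$ is zero, so the first term involves only $k$ coordinates. Hence
\[
R_t\le\sqrt{k\,\E\|u_t(w)\|_\Sigma^2}+\sqrt{d\,\E\|v_t(w)\|_\Sigma^2}.
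\]
Since $V_t=\E\|u_t(w)\|_\Sigma^2+\gamma^{-1}\E\|v_t(w)\|_\Sigma^2$, another application of Cauchy--Schwarz finishes the proof.
\end{proof}

The central estimate is deterministic. It holds for every value of the reward.

\begin{lemma}
\label{lem:step}
In every fine round, $D_t\le1$ and
\[
D_t\le(1+\gamma)\eta_tR_t-\tfrac12\hat V_t\big(J_{\psi_t}(r_t)-4\gamma\big).
\]
\end{lemma}

To see where $2/\pi$ comes from, take $0<c<\pi/2$ and $\psi(y)=c\tan(cy/2)$ on $[-2,2]$. Then $J_\psi\equiv c^2$ on that interval, so this score earns almost $\pi^2/4$ whatever disturbance the adversary picks. For a general class, duality supplies a score with $\E_PJ_\psi>I_1$ for every $P\in\cP$. The weights $q$ compete with that score. Lemmas~\ref{lem:selection} and~\ref{lem:step} then limit the average of $D_t$ to about $k\eta^2/(2I_1)$, which stops the rate from falling too far.

\begin{lemma}
\label{lem:rate}
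There is an event $\cE'\subseteq\cE$ of probability at least $1-2T^{-2}$ on which $\eta\ge\etamin$ throughout the run.
\end{lemma}

Finally, orthogonality shows that the gain of $\theta^\circ$ accounts for the regret.

\begin{lemma}
\label{lem:gain}
On $\cE'$, outside an event of probability at most $\delta/4$,
\[
\sum_{t\ \mathrm{fine}}\Delta_t(\theta^\circ)\le\sum_{t\ \mathrm{fine}}G_t(\theta^\circ)+\frac{8+2\log(4/\delta)}{\gamma^4\etamin}.
\]
\end{lemma}
\begin{proof}
Write $\varphi_t=\varphi_t(\theta^\circ)$ and $\lambda=\gamma^4\etamin/2$. In fine rounds in which $\theta^\circ$ is alive and $\eta_t\ge\etamin$, let
\[
N_t=\varphi_t\,\psi_t(\ip\theta{\mu_t}+\nu_t)/\eta_t,
\]
and let $N_t=0$ in other rounds. These conditions and $\psi_t$ are $\cF_t$-measurable. Since $Z_t$ is centered and independent of $\nu_t$, we have $\E[N_t\mid\cF_t]=0$. Step 3(a) gives $|\varphi_t|\le8\tau/\gamma$, so $|\lambda N_t|\le1/2$. The inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ shows that $\exp(-\lambda\sum_{j\le t}(N_j+\lambda N_j^2))$ is a supermartingale. Thus, with probability at least $1-\delta/4$,
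\[
\sum_t(N_t+\lambda N_t^2)\ge-\log(4/\delta)/\lambda .
\]
On $\cE'$, by \eqref{eq:local}, the residual $r_t-\ip{\theta^\circ}{Z_t}$ is within $4/\sqrt T$ of $\ip\theta{\mu_t}+\nu_t$. Since $|\psi_t|,|\psi_t'|\le1/\gamma$,
\[
G_t(\theta^\circ)-\Delta_t(\theta^\circ)
\ge N_t+\frac1{\eta_t}\Big(\gamma^2\varphi_t^2-\frac{4|\varphi_t|}{\gamma\sqrt T}\Big)
\ge N_t+\frac{\gamma^2\varphi_t^2}{2\eta_t}-\frac8{\gamma^4T\eta_t}
\ge N_t+\lambda N_t^2-\frac8{\gamma^4T\etamin}.
\]
Summing proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\cE'$. The potential $\Phi_\eta(S)$ starts at zero. It cannot increase when candidates are discarded or, by the power mean inequality, when $\eta$ is reduced. Since $D_t\le1$, step 3(e) ensures that an epoch with $n$ fine rounds has $\sum D_t\le nH/T+d+1$. The rates form a geometric sequence bounded below by $\etamin$, so the final potential is at most $[H+(d+1)(1+1/\gamma)]/\etamin$. The definition of $\Phi_\eta$ gives $S(w)\le\Phi_\eta(S)+H/\eta$ for every $w$. Therefore
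\[
\sum_{t\ \mathrm{fine}}G_t(\theta^\circ)\le\frac{2H+(d+1)(1+1/\gamma)}{\etamin}.
\]

By Lemma~\ref{lem:coarse}, the regret of a fine round is at most $\Delta_t(\theta^\circ)+4/\sqrt T-\ip\theta{Z_t}$. By Azuma--Hoeffding, the last terms sum to at most $\sqrt{2T\log(4/\delta)}$ with probability at least $1-\delta/4$. Add the coarse rounds and apply Lemma~\ref{lem:gain}. With probability at least $1-2T^{-2}-\delta/2\ge1-\delta$,
\[
\Reg(T)\le\frac{2H+(d+1)(1+1/\gamma)}{\etamin}+\frac{8+2\log(4/\delta)}{\gamma^4\etamin}+(d+4)\sqrt T+\sqrt{2T\log(4/\delta)} .
\]
By \eqref{eq:scales}, the first term is $(1+o(1))k\sqrt{T\ell/I_1}$, and $1/(\gamma^4\etamin)=o(\sqrt T)$. Using $\sqrt{2x}\le1+x/2$, the other terms total at most $o(k\sqrt{T\ell})+\sqrt T\log(1/\delta)$. The choice of $I_1$ gives the theorem.
\end{proof}

\section{Discussion}

For long horizons, a class of disturbances affects the minimax regret only through its least Fisher information, and the learner need not know the class. We do not know whether the same limit can be attained in time polynomial in $d$. Our lower bound uses large action sets, so the sharp constant for a fixed number of actions also remains open.

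\appendix

\section{Least Fisher Information}
\label{app:fisher}

We use Huber's variational formula \cite[Chapter 4, Theorem 4.2]{huber81}. For every law $P$ on $\R$, it states that $I(P)$ is the supremum of $(\E_P\psi')^2/\E_P\psi^2$ over $\psi\in C_c^1(\R)$ with $\E_P\psi^2>0$. Optimizing over scalar multiples of $\psi$ and smoothing gives
\[
I(P)=\sup_{\psi\in C_c^\infty(\R)}\E_PJ_\psi .
\]
Hence $I$ is weakly lower semicontinuous and attains its minimum on $\cP$. The minimum is positive because no probability density on $\R$ is constant.

\begin{lemma}
\label{lem:duality}
For every $I_2<I(\cP)$, the dense sequence used to define $\cD$ contains a function $\psi^\star$ such that $\E_PJ_{\psi^\star}\ge I_2$ for all $P\in\cP$.
\end{lemma}
\begin{proof}
The map $(P,\psi)\mapsto\E_PJ_\psi$ is affine and weakly continuous in $P$. It is concave in $\psi$, and continuous for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$ uniformly in $P$. Since $\cP$ is convex and compact, Sion's minimax theorem \cite{sion} gives $\sup_\psi\min_P\E_PJ_\psi=I(\cP)$. Now approximate a nearly optimal $\psi$ by a member of the sequence.
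\end{proof}

\paragraph{Examples.}
These calculations are classical; for the first, see \cite{bickel81}. If a density $g$ is supported on $[-b,b]$ and has finite information, then $\sqrt g$ vanishes at $\pm b$. Wirtinger's inequality gives $I=4\int((\sqrt g)')^2\ge\pi^2/b^2$, with equality for
\[
g_b(y)=b^{-1}\cos^2\big(\pi y/(2b)\big),\qquad |y|\le b .
\]
The Cram\'er--Rao inequality $I(P)\ge1/\mathrm{Var}(P)$, with equality for Gaussians, gives the second and third rows of the table. The standard Cauchy law has information $1/2$. Finally, a mixture of $m$ Gaussians of variance $b^2$ has $\sup g\ge1/(mb\sqrt{2\pi})$, while $2\sup g\le\int|g'|\le\sqrt I$. This gives the last row.

\paragraph{Realization in the model of \cite{kws}.}
The law $g_1$ is centered and supported on $[-1,1]$, so it is a valid noise law when $f_t\equiv0$. To realize $g_2$, draw $\nu\sim g_2$. If $|\nu|\ge1$, set $f=\mathrm{sign}(\nu)$. If $|\nu|<1$, set $f=\mathrm{sign}(\nu)$ with probability $g_2(2-|\nu|)/g_2(\nu)\le1$, and set $f=\nu$ otherwise. Put $\xi=\nu-f$. When $|f|<1$ we have $\xi=0$. Given $f=1$ or $f=-1$, the density of $\xi$ is proportional to $g_2(1+|\xi|)$ on $[-1,1]$, which is symmetric. Thus $|f|,|\xi|\le1$ and $\E[\xi\mid f]=0$, as required.

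\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

We use a truncated form of the van Trees inequality \cite{gill}, which we prove below. The idea of using that inequality to charge information to regret appears in dynamic pricing \cite{keskin}. Notation introduced in this appendix is local to it.

Write $I=I(P)$, let $g$ be the density of $P$, and fix $\varepsilon\in(0,1)$. Let $\theta=\frac12(\alpha,1)$, where the coordinates of $\alpha\in\R^k$ are independent with density $g_{1/\sqrt k}$ from Appendix~\ref{app:fisher}. Then $\|\alpha\|\le1$, and the prior density $h$ satisfies $\E\|\nabla\log h(\alpha)\|^2=\pi^2k^2$.

\paragraph{The contexts.}
Let $\cA$ be a finite $(1/T)$-net contained in the unit ball of $\R^k$. Let $\hat\alpha_t$ be the posterior mean of $\alpha$ before round $t$. For a deterministic $b_t>0$ specified below, put $\varrho_t=\frac18\min\{1,\sqrt{b_t}\}$ and
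\[
z_{t,a}=2\Big(y,\ -\ip{\hat\alpha_t}y-\frac{\|y\|^2}{2b_t}\Big),\qquad y=\varrho_ta .
\]
These vectors have norm at most one and depend only on past observations. Their mean rewards, apart from the disturbance, are
\begin{equation}
\label{eq:parabola}
\ip\theta{z_{t,a}}=\ip{\alpha-\hat\alpha_t}y-\frac{\|y\|^2}{2b_t}.
\end{equation}
Write $y_t=\varrho_ta_t$, and define the following deterministic quantities recursively:
\[
F_t=\pi^2k^2+I\sum_{j<t}\E\|y_j\|^2,\qquad A_t=T-t+1,\qquad B_t=\log(T/F_t).
\]
Call round $t$ \emph{active} if $A_t\ge\varepsilon T$ and $B_t\ge\varepsilon\ell$. In active rounds, take
\[
b_t=\lambda_tF_t,\qquad \lambda_t=\frac1k\sqrt{\frac{B_t}{IA_t}} .
\]
From the first inactive round onward, all features are zero. The $o(1)$ terms below are uniform over algorithms and active rounds.

\paragraph{Regret in one round.}
Let $\phi_t$ be the projection of $\alpha-\hat\alpha_t$ onto the ball of radius $\varrho_t/b_t$, and let $m_t=\E\|\phi_t\|^2$. At $y=b_t\phi_t$, the right side of \eqref{eq:parabola} is at least $b_t\|\phi_t\|^2/2$. As a function of $a$ it is $1$-Lipschitz on the unit ball, so restricting to $\cA$ loses at most $1/T$. Also $\E\ip{\alpha-\hat\alpha_t}{y_t}=0$. The expected regret $e_t$ of an active round therefore satisfies
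\begin{equation}
\label{eq:round}
e_t+\frac1T\ge\frac{b_tm_t}2+\frac{\E\|y_t\|^2}{2b_t}.
\end{equation}

To bound $m_t$, condition on the learner's random seed. The joint density of $\alpha$ and $r_1,\dots,r_{t-1}$ is
\[
Q=h(\alpha)\prod_{j<t}g\big(r_j-\ip\alpha{y_j}-c_j\big),
\]
where $y_j$ and $c_j$ are functions of the seed and earlier rewards. For fixed rewards, $Q$ is compactly supported in $\alpha$ and absolutely continuous in each coordinate. Its logarithmic gradient is
\[
\nabla_\alpha\log Q=\nabla\log h(\alpha)-\sum_{j<t}y_j\,(g'/g)(\nu_j).
\]
The variable $(g'/g)(\nu_j)$ has mean zero and variance $I$, and is independent of $\alpha$, the seed and the past. The terms are thus orthogonal, and $\E\|\nabla_\alpha\log Q\|^2=F_t$.

The map $\alpha\mapsto\phi_t$ is Lipschitz. Its divergence is $k$ when $\alpha-\hat\alpha_t$ is inside the ball and is nonnegative outside. Markov's inequality, integration by parts and Cauchy--Schwarz give
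\[
k\Big(1-\frac{m_tb_t^2}{\varrho_t^2}\Big)\le\E\,\mathrm{div}\,\phi_t=-\E\ip{\phi_t}{\nabla_\alpha\log Q}\le\sqrt{m_tF_t}.
\]
In an active round, $F_t\le T^{1-\varepsilon}$ and $\lambda_t^2\le\ell/(k^2I\varepsilon T)$. If $m_t\le k^2/F_t$, then
\[
\frac{m_tb_t^2}{\varrho_t^2}\le64k^2\max\{\lambda_t^2F_t,\lambda_t\}=o(1).
\]
In all cases, therefore, $m_t\ge(1-o(1))k^2/F_t$.

\paragraph{Summation.}
We have $B_t-B_{t+1}=\log(F_{t+1}/F_t)\le I\,\E\|y_t\|^2/F_t\le I$. Substituting into \eqref{eq:round},
\[
e_t+\frac1T\ge(1-o(1))\Big(\frac{\lambda_tk^2}2+\frac{B_t-B_{t+1}}{2I\lambda_t}\Big)
=(1-o(1))\frac k{\sqrt I}\cdot\frac{B_t+A_t(B_t-B_{t+1})}{2\sqrt{A_tB_t}} .
\]
The last numerator is at least $A_tB_t-A_{t+1}B_{t+1}$, and $A_{t+1}B_{t+1}=(1-o(1))A_tB_t$. Hence
\[
e_t+\frac1T\ge(1-o(1))\frac k{\sqrt I}\Big(\sqrt{A_tB_t}-\sqrt{A_{t+1}B_{t+1}}\Big).
\]
Initially $A_1B_1=(1-o(1))T\ell$, and at the first inactive round $A_tB_t\le\varepsilon T\ell$. The sum telescopes to
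\[
\E\,\Reg(T)\ge(1-\sqrt\varepsilon-o(1))\,k\sqrt{T\ell/I}.
\]
Some value of $\alpha$ gives at least this expected regret. Letting $\varepsilon$ tend to zero sufficiently slowly completes the proof. \qed

\section{Proofs for the Upper Bound}
\label{app:upper}

The conventions at the start of Section~\ref{sec:proof} remain in force.

\subsection{Proof of Lemma~\ref{lem:coarse}}

Clipping biases the coarse observations, and the increasing weights $\omega_t$ keep this bias from accumulating. We treat the weighted noise as in \cite{russac}. All sums in this proof are over coarse rounds.

The sequence $\omega_t\ge1$ is nondecreasing. The AM--GM inequality gives $\omega_t^2\le\mathrm{tr}(\Gamma_t)/d\le1+\omega_tT/d$, so $\omega_t\le1+T/d\le T$ for all $t\le T+1$. In a coarse round, let $h_t=\omega_t\|X_t\|^2_{\Gamma_t^{-1}}$. The matrix determinant lemma gives
\begin{equation}
\label{eq:leverage}
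\min\{1,h_t\}\le2\log(1+h_t)=4d\log(\omega_{t+1}/\omega_t).
\end{equation}

Clipping is monotone and $1$-Lipschitz, and it has no effect when $|\nu_t|\le\ell-1$. Hence
\[
y_t=c_t\ip\theta{X_t}+\zeta_t,\qquad 1-\rho\le c_t\le1,
\]
where $c_t$ is $\cF_t$-measurable and $\zeta_t$ is conditionally centered and $\ell$-sub-Gaussian.

Theorem 1 of \cite{abbasi} states that for such noise and any predictable vectors $U_j$, with probability at least $1-\delta'$, for all $t$,
\[
\Big\|\sum_{j<t}U_j\zeta_j\Big\|^2_{\Lambda_t^{-1}}\le\ell^2\big(\log\det\Lambda_t+2\log(1/\delta')\big),\qquad
\Lambda_t=\mathrm{Id}+\sum_{j<t}U_jU_j^\top .
\]
Let $\cE$ be this event for $U_j=\omega_jX_j$ and $\delta'=T^{-2}$. We have $\Lambda_t\preceq\omega_t\Gamma_t$ and $\log\det\Lambda_t\le3d\ell$. Thus, on $\cE$,
\[
\Big\|\sum_{j<t}\omega_jX_j\zeta_j\Big\|_{\Gamma_t^{-1}}\le\sqrt{5d\ell^3\omega_t}.
\]

We show by induction that $\|\hat\theta_t-\theta\|_{\Gamma_t}\le\beta\sqrt{\omega_t}$ on $\cE$. Whenever this bound holds, the definition of $\cA_t$ gives
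\begin{equation}
\label{eq:filter}
a_t^\star\in\cA_t,\qquad |\ip\theta{z_{t,a}-z_{t,a'}}|\le2|z_{t,a}-z_{t,a'}|_t\le4|X_t|_t\quad(a,a'\in\cA_t).
\end{equation}
Suppose it holds before round $t$. Then $\ip\theta{X_j}^2\le4\beta^2\min\{1,h_j\}$ for coarse $j<t$. By Cauchy--Schwarz, \eqref{eq:leverage} and \eqref{eq:conditions},
\[
\Big\|\sum_{j<t}\omega_jX_j(c_j-1)\ip\theta{X_j}\Big\|_{\Gamma_t^{-1}}^2
\le\rho^2\sum_{j<t}\omega_j\ip\theta{X_j}^2
\le16d\rho^2\beta^2\sum_{j<t}\omega_j\log\frac{\omega_{j+1}}{\omega_j}
\le\frac{\beta^2\omega_t}4 .
\]
The last step uses $\omega_j\log(\omega_{j+1}/\omega_j)\le\omega_{j+1}-\omega_j$. Adding the regularization, noise and bias terms gives
\[
\|\hat\theta_t-\theta\|_{\Gamma_t}\le1+\sqrt{5d\ell^3\omega_t}+\tfrac12\beta\sqrt{\omega_t}\le\beta\sqrt{\omega_t},
\]
which closes the induction.

The first inequality in \eqref{eq:local} now follows from \eqref{eq:filter}. In a coarse round, $4|X_t|_t=4\beta\sqrt{h_t}>\tau$, so the regret is at most
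\[
\min\{2,4\beta\sqrt{h_t}\}\le\frac{16\beta^2}\tau\min\{1,h_t\}.
\]
By \eqref{eq:leverage}, these terms sum to at most $64d\beta^2\ell/\tau=d\sqrt T$.

It remains to choose $\theta^\circ$. If $|\theta_1|\ge T^{-1/2}$, take the least $j\ge0$ with $(1-s)^j\le|\theta_1|$. Then $j\le1+\ell/(2s)\le\ell/s$, and $\kappa=(1-s)^j/|\theta_1|$ lies in $[1-s,1]$. Set $\theta_1^\circ=\kappa\theta_1\in\cR$. If $|\theta_1|<T^{-1/2}$, set $\kappa=1$ and $\theta_1^\circ=0$. In both cases, round the other coordinates of $\kappa\theta$ to $\cN$. Then $\|\theta^\circ-\kappa\theta\|\le\sqrt{2/T}$, which gives the stated distance from $\theta$. On $\cE$, in a fine round,
\[
|\ip{\theta^\circ-\theta}{z_{t,a}-z_{t,a'}}|\le s\tau+2\sqrt{2/T}\le4/\sqrt T\le\tau
\qquad(a,a'\in\cA_t).
\]
This proves \eqref{eq:local} and shows that step 3(a) never discards $\theta^\circ$. In particular, the algorithm does not halt on $\cE$. \qed

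\subsection{Proof of Lemma~\ref{lem:step}}

Fix the realized action and reward, and drop the index $t$. In this proof, expectations are over $w\sim p_t$ only, and $O(\cdot)$ hides absolute constants. The definitions of $\Phi_\eta$ and $p_t$ give
\begin{equation}
\label{eq:increment}
D=\frac1\gamma\log\E\exp\Big(\gamma\log\E[e^{\eta G(w)}\mid w_1]\Big).
\end{equation}
Let $u=\ip{u_t(w)}Z$ and $v=\ip{v_t(w)}Z$, so that $\varphi=u+v/\gamma$. The variable $v$ depends only on $w_1$, and $\E[u\mid w_1]=\E v=0$. Therefore
\begin{equation}
\label{eq:moments}
\E[\varphi(u+v)]=\hat V,\qquad \gamma^2\E\varphi^2\le\gamma\hat V .
\end{equation}
By step 3(a), every alive candidate satisfies $|\ip wZ|\le2\tau$ and $0\le\Delta(w)\le2\tau$. Thus $|u|,|v|\le4\tau$. Put $Q=\eta\Delta(w)+u^2+v^2$. Since $\eta\le1$, we have $0\le Q\le3\tau$, and also $\E Q\le\eta R+\hat V$.

Let $y=r-\ip{\E w}Z$ and $A=\psi(y)$, where $\psi=\psi_t$. Recall that $|\psi|,|\psi'|,|\psi''|\le1/\gamma$. By \eqref{eq:gain},
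\[
\eta G(w)=\frac{Av}\gamma+Au+m,\qquad
m=\eta\Delta(w)+\varphi\big(\psi(y-u-v)-\psi(y)\big)+\gamma^2\varphi^2 ,
\]
and $|m|\le4\gamma^{-2}Q$. In particular, $|\eta G(w)|=O(\tau\gamma^{-2})$, so $D\le1$ for large $T$.

We now apply twice the inequality
\[
\log\E e^X\le\E\big[X+X^2/2+|X|^3\big]\qquad(|X|\le1).
\]
First take $X=Au+m$ and condition on $w_1$. The bounds above give $X^2/2+|X|^3\le A^2u^2/2+C\tau\gamma^{-4}Q$ for an absolute constant $C$. Hence
\[
\log\E[e^{\eta G(w)}\mid w_1]\le\frac{Av}\gamma+\bar m,\qquad
\bar m=\E\big[m+A^2u^2/2+C\tau\gamma^{-4}Q\mid w_1\big].
\]
Let $\bar Q=\E[Q\mid w_1]$. Then $|\bar m|=O(\gamma^{-2}\bar Q)$ and $v^2\le\bar Q\le3\tau$. Next take $X=Av+\gamma\bar m$, for which $X^2/2+|X|^3\le A^2v^2/2+O(\tau\gamma^{-3}\bar Q)$. Equation \eqref{eq:increment} yields
\[
D\le\E m+\tfrac12A^2\hat V+O(\tau\gamma^{-4})\,\E Q .
\]
Taylor's theorem and \eqref{eq:moments} give
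\[
\E m\le\eta R-\psi'(y)\hat V+\gamma\hat V+O(\tau\gamma^{-2})\,\E Q .
\]
Finally, $|y-r|\le2\tau$ implies $|J_\psi(y)-J_\psi(r)|=O(\tau\gamma^{-2})$. Combining these estimates,
\[
D\le\eta R-\tfrac12\hat VJ_\psi(r)+\gamma\hat V+O(\tau\gamma^{-4})(\eta R+\hat V).
\]
The last coefficient is at most $\gamma$ for large $T$, because $\tau\gamma^{-5}=O(\ell^{-3/2})$. \qed

\subsection{Proof of Lemma~\ref{lem:rate}}

Choose $c>0$ with $I_1+2c<I(\cP)$, and let $\psi^\star$ be given by Lemma~\ref{lem:duality} with $I_2=I_1+2c$. This function depends only on $\cP$ and $\varepsilon$, so it belongs to $\cD$ for large $T$. As in the previous proof, step 3(a) ensures that $\hat V_t\le32\tau^2/\gamma$.

\paragraph{The score $\psi^\star$.}
Let $Y_t=\hat V_t(J_{\psi^\star}(\nu_t)-c)$ in fine rounds, and set $Y_t=V_t=0$ in other rounds. Given $\cF_t$, the variable $\hat V_t$ is a function of $a_t$ and is therefore independent of $\nu_t$. With $C_\star=(\|J_{\psi^\star}\|_\infty+c)^2$,
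\[
\E[Y_t\mid\cF_t]\ge(I_1+c)V_t,\qquad \E[Y_t^2\mid\cF_t]\le32C_\star\tau^2V_t/\gamma .
\]
For large $T$ we have $|Y_t|\le\tau$ and $32C_\star\tau/\gamma\le c$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives
\[
\E\big[\exp\big((I_1V_t-Y_t)/\tau\big)\mid\cF_t\big]\le1 .
\]
Apply Markov's inequality to each of the at most $T^2$ intervals of rounds. With probability at least $1-T^{-2}$, every interval satisfies
\begin{equation}
\label{eq:interval}
\sum_tY_t\ge I_1\sum_tV_t-4\tau\ell .
\end{equation}
Let $\cE'$ be the intersection of this event with $\cE$.

\paragraph{The learned score.}
Work on $\cE'$, and let sums run over the fine rounds of any initial segment of one epoch. In step 3(d), the expert $(\psi,w)$ receives the payoff
\[
M_t(\psi,w)=\hat V_tJ_\psi(r_t-\ip w{\mu_t}),\qquad |M_t(\psi,w)|\le3\gamma^{-2}\hat V_t .
\]
Since $\tau\gamma^{-6}=o(1)$, for large $T$ we have $|M_t|\le\tau$ and $M_t^2/\tau\le\gamma\hat V_t$. Write $q_t$ for the weights used in round $t$, and note that $\log|\cD\times\Theta|\le\ell+H$. For each expert $i$, telescoping the normalizing constants gives
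\[
\frac1\tau\sum_tM_t(i)-(\ell+H)\le\sum_t\log\E_{q_t}e^{M_t/\tau}\le\frac1\tau\sum_t\big(\E_{q_t}M_t+\gamma\hat V_t\big).
\]
By \eqref{eq:score} and the concavity of $\psi\mapsto J_\psi$, we have $\E_{q_t}M_t\le\hat V_tJ_{\psi_t}(r_t)$.

Take $i=(\psi^\star,\theta^\circ)$. Lemma~\ref{lem:coarse} gives
\[
|r_t-\ip{\theta^\circ}{\mu_t}-\nu_t|\le|\ip\theta{Z_t}|+\|\theta-\theta^\circ\|\le\tau+s+2/\sqrt T=o(1).
\]
The function $J_{\psi^\star}$ is Lipschitz, so $M_t(i)\ge\hat V_t(J_{\psi^\star}(\nu_t)-o(1))$. Once $5\gamma+o(1)\le c$, we obtain
\begin{equation}
\label{eq:learned}
\sum_t\hat V_t\big(J_{\psi_t}(r_t)-4\gamma\big)\ge\sum_tY_t-\tau(\ell+H).
\end{equation}

\paragraph{The learning rate.}
Let $\eta$ be the rate of the epoch. Lemmas~\ref{lem:selection} and~\ref{lem:step}, together with \eqref{eq:interval} and \eqref{eq:learned}, give
\[
\sum_tD_t\le\sum_t\Big((1+\gamma)\eta\sqrt{(k+\gamma d)V_t}-\frac{I_1V_t}2\Big)+\frac\tau2(5\ell+H)
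\le\sum_t\frac{(1+\gamma)^2\eta^2(k+\gamma d)}{2I_1}+d .
\]
In the last step we maximized over $V_t\ge0$ and used $\tau(5\ell+H)=O(d/\ell)$. If $\eta\le(1+\gamma)\etamin$, each summand on the right is at most $H/T$. The counter $L$ then never exceeds $d$, and the epoch does not end. The initial rate is $1\ge\etamin$, and each reduction divides it by $1+\gamma$. Hence the rate never falls below $\etamin$. \qed

\end{document}
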